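# Exact Order of the Number of Generalized Ridge Fits Needed to Approximate the Adaptive-Lasso Estimator by a Deterministic Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

With orthogonal explanatory variables, the adaptive-Lasso (AL) estimator is a generalized ridge (GR) estimator with explicit ridge parameters. We ask how many GR fits are needed when the $k$ variables are correlated. We consider deterministic procedures that access the explanatory variables only through such fits and must bring the AL objective, at a given tuning parameter, within a factor $\rho$ of its minimum. If the condition number is at most $\kappa$, we prove that the worst-case number of fits is at least of order $\min\{(k/\rho^2)^{1/3},(\kappa/\rho)^{1/2}\}$. The bound holds for standardized variables, and even if each fit may use an arbitrary convex quadratic penalty and linear constraints. In this extended model the order is attained for $\rho\ge8$, given the minimum value and an upper bound for the spectrum. In particular, no such procedure obtains the AL estimator, or any constant-factor approximation of its objective, from $o(k^{1/3})$ fits.

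**Key words:** Adaptive-Lasso, Generalized ridge regression, Iteratively reweighted least squares, Linear regression, Lower bound, Oracle complexity.

## 1. Introduction

We consider linear regression of a centered $n$-dimensional response $y$ on a centered $n\times k$ matrix $X$ of rank $k<n-1$. Let $G=X'X$ and $\mathrm{RSS}(\beta)=\|y-X\beta\|^2$. Let $b=G^{-1}X'y$ be the least-squares estimator (LSE), and assume that it has no zero element. The generalized ridge estimator (GRE) of Hoerl & Kennard (1970) minimizes

$$\mathrm{RSS}(\beta)+\sum_{j=1}^k\theta_j\beta_j^2,\qquad \theta_j\in[0,\infty]. \tag{1.1}$$

The adaptive-Lasso estimator (ALE) of Zou (2006), with tuning parameter $\lambda>0$, minimizes

$$F(\beta)=\mathrm{RSS}(\beta)+2\lambda\sum_{j=1}^k w_j|\beta_j|,\qquad w_j=1/|b_j|. \tag{1.2}$$

Ohishi, Yanagihara & Kawano (2019) showed that, if $G=\mathrm{diag}(d_1,\dots,d_k)$, the two estimators coincide once their parameters are optimized by a model selection criterion. Behind this result is the fact that the ALE is then the GRE with $\theta_j=d_j\lambda/(d_jb_j^2-\lambda)_+$. They closed by suggesting that a relationship for general $X$ might give an easy route from the GRE, which has a closed form, to the ALE.

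A relationship always exists. By the optimality conditions, the ALE is the GRE with $\theta_j=\lambda w_j/|\hat\beta^{\rm AL}_j|$. These parameters depend on the solution, however, so the question is how many GR fits it takes to find them.

Many methods proceed by repeated quadratic fits. Examples are the ridge approximations of Tibshirani (1996) and Fan & Li (2001), the adaptive ridge of Grandvalet & Canu (1999), and ADMM (Boyd *et al.*, 2011). Following Christiano *et al.* (2011), Chin *et al.* (2013) and Ene & Vladu (2019) showed that about $k^{1/3}$ weighted least-squares fits solve $\ell_1$-type regression problems to a fixed relative accuracy.

The lower bounds known to us concern other settings. Mairal & Yu (2012) treated exact path following, and Doriguello *et al.* (2023) counted accesses to entries of the data. Nemirovski & Yudin (1983), Woodworth & Srebro (2016) and Carmon *et al.* (2020) treated gradient, proximal and ball-minimization oracles for general convex functions. These results do not cover the known penalty in (1.2) combined with exact solutions of freely reweighted linear systems.

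In this paper, we prove a lower bound that applies to every deterministic procedure based on such fits, with $\lambda$ prescribed. It shows that the exponent $1/3$ cannot be reduced, and it has the correct joint order in the dimension, the condition number and any approximation factor $\rho\ge8$. We borrow the technique of building the data while answering the procedure from Nemirovski & Yudin (1983). We borrow the division of a chain into alternating links from Woodworth & Srebro (2016). The new ingredient is Lemma 1. It provides two directions that the $\ell_1$ penalty treats very differently and that a given quadratic form treats equally.

Section 2 gives the lower bound, and Section 3 shows that its order is attained. Section 4 concludes. The proofs of the lemmas and of Theorem 2 are collected in the Appendix.

## 2. Lower Bound on the Number of Generalized Ridge Fits

To make the bound as strong as possible, we allow fits that are more general than (1.1).

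**Definition 1.** *An extended fit is specified by a nonempty affine subspace $\mathcal A\subset\mathbb R^k$, a symmetric nonnegative definite matrix $\Theta$, and a vector $c$. It returns*

$$x=\arg\min_{\beta\in\mathcal A}\{\mathrm{RSS}(\beta)+\beta'\Theta\beta-2c'\beta\},$$

*together with $Xx$ and $X'(y-Xx)$.*

This covers (1.1), ridge regression toward a target, least squares on a subset of variables, and the linear step of ADMM. Taking $\mathcal A$ to be a single point evaluates the gradient of the RSS.

**Definition 2.** *A procedure receives $\lambda$, $y$, $b$, $X'y$, the lengths of the columns of $X$, and numbers $L,M>0$. It performs extended fits, each chosen deterministically from the information so far, and outputs $\hat\beta$. It has no other access to $X$, and its computation is unrestricted. For $\rho\ge1$ and $\kappa\in[1,\infty]$, it is $(\kappa,\rho)$-accurate if $F(\hat\beta)\le\rho M$ whenever $\min F\le M$ and the eigenvalues of $G$ lie in $[L/\kappa,L]$.*

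A procedure that always achieves $F(\hat\beta)\le\rho\min F$ is accurate in this sense, so the following theorem applies to it. Put

$$m_*=\min\{(k/\rho^2)^{1/3},\ (\kappa/\rho)^{1/2}\}.$$

**Theorem 1.** *Let $\rho\ge1$, $\kappa\in[1,\infty]$ and $0\le T\le10^{-4}m_*-2$. Then no procedure using at most $T$ extended fits is $(\kappa,\rho)$-accurate. Each such procedure fails on data with $n=k+2$, $\lambda=1$ and columns of unit length.*

No attempt is made to optimize the constants. The construction rests on the next lemma, which is proved in Appendix A.1. We write $e_j$ for the $j$th coordinate vector.

**Lemma 1.** *Let $J\subset I\subset\{1,\dots,k\}$, let $K\subset\mathbb R^k$ be a subspace of dimension at most $d$, and let $R$ be a symmetric matrix. Let $s\ge1$ be an integer, and suppose $|J|-2s\ge h>d$. Then there exist*

- *orthonormal vectors $p,q$, supported on $I$ and orthogonal to $K$, and*
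- *a coordinate vector $\tilde p$ and a vector $\tilde q$, both supported on one subset of $J$ of size $2s+1$,*

*such that*

$$p'Rp=q'Rq,\qquad \|\tilde q\|_\infty\le s^{-1/2},\qquad \|p-\tilde p\|^2\le\frac{2d}{h},\qquad \|q-\tilde q\|^2\le\frac{1300d}{h}.$$

We use the lemma to build a chain. Each layer has directions $u=(p-q)/\sqrt2$ and $v=(p+q)/\sqrt2$, and $G$ couples the $v$ of one layer to the $u$ of the next. The $\ell_1$ penalty makes $p$ cheap and $q$ expensive, so it passes a signal from $u$ to $v$. A quadratic fit does not, because $v'Ru=0$. Hence each fit uncovers only one layer.

**Parameters.** Fix a procedure. By adding superfluous fits, we may assume that it makes exactly $T$. Set

$$m=T+2,\quad \varepsilon=10^{-5}/\rho,\quad \tau=\varepsilon/m^2,\quad s=\lfloor k/(24m)\rfloor,\quad A=\sqrt{km}.$$

The assumption on $T$ gives

$$m^3\le\varepsilon^2k,\qquad \tau\ge2/\kappa,\qquad s\ge k/(25m),\qquad m(2s+1)\le k/8. \tag{2.1}$$

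Partition the indices into $I_0,I_1,I_2$, where $|I_1|=|I_2|=k_1=\lfloor k/3\rfloor$ and $|I_0|=k_0\ge k/3$. Let $g_l$ be the indicator vector of $I_l$ scaled to unit length, and put $v_0=-g_0$. The LSE will be

$$b=Ag_0+\sqrt{k_1}\,(g_1+g_2). \tag{2.2}$$

Thus $w_j=\sqrt{k_0}/A$ on $I_0$, and $w_j=1$ elsewhere.

**Layers.** For $i=1,\dots,m$, to *draw layer $i$ against $(K,R)$* means to apply Lemma 1 with $d=5m$ and $h=k/8$. Here $I=I_1$ for odd $i$ and $I=I_2$ for even $i$. The set $J$ consists of the indices of $I$ outside the $(2s+1)$-sets used by earlier layers. By (2.1), $|J|-2s\ge k/4-m(2s+1)\ge h>d$.

Call the resulting vectors $p_i,q_i,\tilde p_i,\tilde q_i$. Change the signs of the pairs $(p_i,\tilde p_i)$ and $(q_i,\tilde q_i)$, if necessary, so that

$$(p_i-\tilde p_i)'\sum_{l<i}(p_l-\tilde p_l)\le0,\qquad (q_i-\tilde q_i)'\sum_{l<i}(q_l-\tilde q_l)\le0. \tag{2.3}$$

For $i<m$, put $u_i=(p_i-q_i)/\sqrt2$ and $v_i=(p_i+q_i)/\sqrt2$. For the last layer, put $u_m=p_m$.

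**Data.** Write $S(v,u)=vu'+uv'$, and define

$$G_t=I_k-(1-\tau)\Big\{S(g_1,g_2)+\sum_{i=0}^tS(v_i,u_{i+1})\Big\}\qquad(t=0,\dots,m-1),$$

where $I_k$ is the identity matrix. Let $n=k+2$. Fix an $n\times(k+1)$ matrix $(V,a)$ with orthonormal centered columns, where $a$ is the last column. Put $X_t=VG_t^{1/2}$ and $y=X_0b+a$.

**Answers.** The layers are drawn while the procedure runs.

1. Draw layer 1 against $(\mathrm{span}\{g_0,g_1,g_2\},0)$, and let $K_1=\mathrm{span}\{g_0,g_1,g_2,u_1\}$. Give the procedure $\lambda=1$, $y$, $b$, $X_0'y$, unit column lengths, $L=2$ and $M=9\varepsilon k$.

2. For $t=1,\dots,T$, let $(\mathcal A,\Theta,c)$ be the $t$th request, and let $x_t^\circ$ be its solution for the data $(X_{t-1},y)$. Let the columns of $B$ be a basis of the direction space of $\mathcal A$, and put
$$R_t=B\{B'(G_{t-1}+\Theta)B\}^{-1}B',\qquad K_t^+=K_t+\mathrm{span}\{v_t,\ x_t^\circ,\ R_tv_t\},$$
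with $R_t=0$ if $\mathcal A$ is a point. Draw layer $t+1$ against $(K_t^+,R_t)$. Answer the request using the data $(X_t,y)$, and call the solution $x_t$. Set $K_{t+1}=K_t^++\mathrm{span}\{u_{t+1},R_tu_{t+1}\}$.

3. After the procedure outputs $\hat\beta$, draw layer $m$ against $(K_{m-1}+\mathrm{span}\{v_{m-1},\hat\beta\},0)$. Put $X=X_{m-1}$.

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2.** *The construction is well defined, and $g_1,g_2,v_0,u_1,v_1,\dots,v_{m-1},u_m$ are orthonormal. The matrix $G=X'X$ has unit diagonal and eigenvalues in $[\tau,2-\tau]$. The LSE is $b$, and $\mathrm{RSS}(b)=1$. All information given to the procedure is correct for the data $(X,y)$.*

**Lemma 3.** *For the data $(X,y)$, we have $\min F\le9\varepsilon k$ and $F(\hat\beta)>k/16$.*

By Lemma 2 and determinism, the procedure outputs $\hat\beta$ when it is run on $(X,y)$. The eigenvalues of $G$ lie in $[2/\kappa,2]$ by (2.1). Lemma 3 gives $\min F\le M$ and

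$$F(\hat\beta)>k/16>9\cdot10^{-5}k=\rho M.$$

This proves Theorem 1.

The theorem also holds for the weights $w_j=|b_j|^{-\delta}$ with $0\le\delta\le1$, and hence for the ordinary Lasso. Indeed, this change only increases the weights on $I_0$, and the vector used in Appendix A.3 to bound $\min F$ vanishes on $I_0$.

We can now answer the question raised in Section 1.

**Corollary 1.** *Suppose that a deterministic procedure, with the access to the data described in Definition 2, always returns one of the following: the ALE, its sign vector, or ridge parameters whose GRE equals the ALE. Then it needs at least $10^{-4}k^{1/3}-3$ extended fits in the worst case.*

To see this, note that one more fit turns the ridge parameters into the ALE. The same is true of the sign vector $\sigma$: take $\mathcal A=\{\beta:\beta_j=0\text{ if }\sigma_j=0\}$, $\Theta=0$ and $c_j=-\lambda w_j\sigma_j$. Now apply Theorem 1 with $\rho=1$ and $\kappa=\infty$.

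## 3. Attainment of the Lower Bound

We first show that the term $(k/\rho^2)^{1/3}$ is attained by ordinary fits of the form (1.1). The update below is adapted from Ene & Vladu (2019), who studied linearly constrained $\ell_1$ and $\ell_\infty$ minimization. We include a proof because we need the objective (1.2) and the dependence on large $\rho$.

Start from $\eta_j=\rho/(4k)$ for all $j$, and repeat the following steps.

1. Compute the GRE $\beta$ with $\theta_j=\lambda^2w_j^2/(M\eta_j)$. Put
$$E=\frac1M\Big\{\mathrm{RSS}(\beta)+\sum_j\theta_j\beta_j^2\Big\},\qquad r_j=\frac{\lambda w_j\beta_j}{M\eta_j}.$$
2. If $E\le\rho/2$, output $\beta$. Otherwise, replace each $\eta_j$ by $\eta_j\max\{1,4r_j^2/E^2\}$.

The following theorem is proved in Appendix A.4.

**Theorem 2.** *If $\rho\ge8$ and $\min F\le M$, this iteration stops after at most $12(k/\rho^2)^{1/3}+7$ GR fits, and its output satisfies $F(\beta)\le\rho M$.*

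Suppose that $\min F$ is known only to lie in $[M_0,M_1]$, where $M_0>0$. Bisection over the values $M=2^iM_0$, with each run cut off at the above number of fits, then achieves $F(\beta)\le2\rho\min F$ in $O(\log\{2+\log(M_1/M_0)\})$ runs.

For the term $(\kappa/\rho)^{1/2}$, we use the accelerated proximal gradient method. Let $f$ be convex with an $L_f$-Lipschitz gradient, let $g$ be continuous and convex, and let $\beta^*$ minimize $f+g$. Beck & Teboulle (2009, Theorem 4.4) showed that $T\ge1$ steps from $\beta^0$, each using one gradient of $f$, leave an error in $f+g$ of at most $2L_f\|\beta^0-\beta^*\|^2/(T+1)^2$.

Take $f=\mathrm{RSS}$, $L_f=2L$ and $\beta^0=b$. Since $(L/\kappa)\|b-\beta^*\|^2\le\mathrm{RSS}(\beta^*)\le\min F$, the resulting value of $F$ is at most

$$\{1+4\kappa/(T+1)^2\}\min F.$$

For $\rho\ge8$, at most $3(\kappa/\rho)^{1/2}+1$ extended fits therefore suffice. Together with Theorems 1 and 2, this gives the exact order.

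**Theorem 3.** *Let $N(k,\kappa,\rho)$ be the smallest worst-case number of extended fits of a $(\kappa,\rho)$-accurate procedure. For all $k$, all $\kappa\in[1,\infty]$ and all $\rho\ge8$,*

$$10^{-4}m_*-2\le N(k,\kappa,\rho)\le12m_*+7,\qquad m_*=\min\Big\{\Big(\frac{k}{\rho^2}\Big)^{1/3},\Big(\frac{\kappa}{\rho}\Big)^{1/2}\Big\}.$$

*If $\kappa=\infty$, the same bounds hold for procedures restricted to fits of the form* (1.1).

For a fixed $\rho\ge8$, there are thus two regimes. When $\kappa\le k^{2/3}$, solving a ridge problem exactly is, in the worst case, worth only a constant number of gradient evaluations. When $\kappa\ge k^{2/3}$, diagonal reweighting is optimal up to a constant factor, even among methods with arbitrary penalty matrices.

## 4. Conclusion

For orthogonal variables, one explicit GR fit gives the ALE. We have shown that this cannot be extended to correlated variables by any deterministic scheme with $o(k^{1/3})$ fits. This remains true if the variables are standardized, the condition number is $O(k^{2/3})$, and only a constant-factor approximation of the objective is required.

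The result is a worst-case count of fits at a prescribed $\lambda$. It does not cover randomized procedures, or procedures that read other features of $X$, such as its eigenvectors or the traces of hat matrices. The exact order as $\rho\to1$ is also left open.

## Appendix

### A.1. Proof of Lemma 1

We work in the space of vectors supported on $I$, and replace $K$ by its orthogonal projection onto this space. This does not increase the dimension of $K$ or change which vectors of the space are orthogonal to it.

First, we construct distinct indices $j_1,\dots,j_{2s+1}\in J$ and orthonormal vectors $f_1,\dots,f_{2s+1}$ orthogonal to $K$. Given $j_1,\dots,j_{i-1}$, let $P_i$ be the orthogonal projection onto $K+\mathrm{span}\{e_{j_1},\dots,e_{j_{i-1}}\}$. Its trace is at most $d+i-1$, and its diagonal elements at $j_1,\dots,j_{i-1}$ equal one. Its other diagonal elements therefore sum to at most $d$.

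At least $h$ indices of $J$ remain, so one of them, $j_i$, satisfies $\ell=\|P_ie_{j_i}\|^2\le d/h<1$. Let $f_i$ be $e_{j_i}-P_ie_{j_i}$ scaled to unit length. The range of $P_i$ contains $K$ and $f_1,\dots,f_{i-1}$, so $f_i$ is orthogonal to them. Moreover,

$$\|f_i-e_{j_i}\|^2=2-2\sqrt{1-\ell}\le2d/h.$$

Relabel the vectors so that $f_i'Rf_i$ is nondecreasing in $i$. Take the median vector: $p=f_{s+1}$ and $\tilde p=e_{j_{s+1}}$.

Next, for independent uniform signs $\sigma_i$, put

$$q_+=s^{-1/2}\sum_{i>s+1}\sigma_if_i,\qquad \tilde q_+=s^{-1/2}\sum_{i>s+1}\sigma_ie_{j_i}.$$

Then $\mathbb E[q_+'Rq_+]\ge p'Rp$ and $\mathbb E\|q_+-\tilde q_+\|^2\le2d/h$.

The variable $Z=q_+'Rq_+-\mathbb E[q_+'Rq_+]$ is a polynomial of degree at most two in the signs. Bonami's lemma states that every such polynomial satisfies $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ (O'Donnell, 2014, Section 9.1). Hölder's inequality then gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{1/2}/9$. Since $\mathbb EZ_+=\mathbb E|Z|/2$, the Cauchy–Schwarz inequality yields $\Pr(Z\ge0)\ge1/324$, which is trivial if $Z\equiv0$.

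By Markov's inequality, $\|q_+-\tilde q_+\|^2>650d/h$ has probability at most $1/325$. Hence some choice of signs satisfies both

$$q_+'Rq_+\ge p'Rp,\qquad \|q_+-\tilde q_+\|^2\le650d/h.$$

The same argument, applied to the indices $i\le s$ and the matrix $-R$, gives $q_-$ and $\tilde q_-$ with $q_-'Rq_-\le p'Rp$ and the same error bound.

Finally, $p,q_+,q_-$ are orthonormal. By the intermediate value theorem, there is $\phi\in[0,\pi/2]$ for which $q=q_+\cos\phi+q_-\sin\phi$ satisfies $q'Rq=p'Rp$. Put $\tilde q=\tilde q_+\cos\phi+\tilde q_-\sin\phi$. The supports of $\tilde q_+$ and $\tilde q_-$ are disjoint, so $\|\tilde q\|_\infty\le s^{-1/2}$. Since $\cos\phi+\sin\phi\le\sqrt2$, we also have $\|q-\tilde q\|^2\le1300d/h$. ∎

### A.2. Proof of Lemma 2

We show by induction that the following hold for $t=1,\dots,m-1$.

- (i) The vectors $g_1,g_2,v_0,u_1,v_1,\dots,u_t,v_t$ are orthonormal.
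- (ii) The space $K_t$ contains $x_1,\dots,x_{t-1}$ and all the vectors in (i) except $v_t$.
- (iii) We have $v_t\perp K_t$ and $\dim K_t\le5t-1$.

The case $t=1$ follows from Step 1. Assume the statements for some $t\le T$. Since $\dim K_t^+\le5t+2\le5m$, layer $t+1$ can be drawn. The vectors $u_{t+1},v_{t+1}$ are orthonormal and orthogonal to $K_t^+$, which gives (i).

By (i), $G_t$ acts as the matrix with diagonal elements $1$ and off-diagonal elements $-(1-\tau)$ on each of the mutually orthogonal planes $\mathrm{span}\{g_1,g_2\}$ and $\mathrm{span}\{v_i,u_{i+1}\}$, $0\le i\le t$. It is the identity on their orthogonal complement. Its eigenvalues therefore lie in $[\tau,2-\tau]$.

The planes with $i\ge1$ are orthogonal to $b$. Hence $G_tb=G_0b$ and $y=X_tb+a$, and the RSS for $(X_t,y)$ is $1+(\beta-b)'G_t(\beta-b)$.

Subtracting the stationarity conditions for $x_t$ and $x_t^\circ$ gives

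$$B'(G_{t-1}+\Theta)(x_t-x_t^\circ)=(1-\tau)B'S(v_t,u_{t+1})x_t.$$

Since $x_t-x_t^\circ$ lies in the range of $B$, it follows that

$$x_t=x_t^\circ+(1-\tau)R_tS(v_t,u_{t+1})x_t\in\mathrm{span}\{x_t^\circ,\ R_tv_t,\ R_tu_{t+1}\}\subset K_{t+1}.$$

This gives (ii). Because $R_t$ is symmetric, Lemma 1 yields

$$v_{t+1}'R_tu_{t+1}=\tfrac12\big(p_{t+1}'R_tp_{t+1}-q_{t+1}'R_tq_{t+1}\big)=0.$$

Thus $v_{t+1}\perp K_{t+1}$. The dimension has grown by at most five, so (iii) holds and the induction is complete.

The subspace in Step 3 has dimension at most $5m$, so layer $m$ can be drawn. The vector $u_m$ is orthogonal to all the earlier vectors. The above description of $G_t$ therefore also applies to $G=G_{m-1}$. This gives the claims on the eigenvalues, the LSE and $\mathrm{RSS}(b)$, and shows that $X'y=G_0b=X_0'y$.

The vectors $g_1$ and $g_2$ have disjoint supports, and so do $v_i$ and $u_{i+1}$ for every $i$. Hence $G$ has unit diagonal.

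For $i>t$, both $v_i$ and $u_{i+1}$ are orthogonal to $K_{t+1}$. The block structure then shows that $G$ agrees with $G_t$, and $G^{1/2}$ with $G_t^{1/2}$, on $K_{t+1}$. Since $x_t\in K_{t+1}$, the vector $x_t$ satisfies the stationarity conditions of the $t$th request for $(X,y)$, and is its unique solution. The values $Xx_t$ and $X'(y-Xx_t)$ are also those that were reported. ∎

### A.3. Proof of Lemma 3

Write $G=\tau I_k+(1-\tau)(I_k-\Sigma)$, where

$$\Sigma=S(g_1,g_2)+\sum_{i=0}^{m-1}S(v_i,u_{i+1}).$$

By Lemma 2, $\Sigma$ has operator norm one, and

$$F(\beta)=1+(\beta-b)'G(\beta-b)+2\sum_jw_j|\beta_j|.$$

Since $d/h=40m/k$, Lemma 1 gives

$$\|p_i-\tilde p_i\|^2\le80m/k,\qquad \|q_i-\tilde q_i\|^2\le52000m/k. \tag{A.1}$$

First, we bound $\min F$. Define

$$\beta^\circ=A\Big(\sqrt2\sum_{i<m}p_i+p_m\Big),\qquad \tilde\beta=A\Big(\sqrt2\sum_{i<m}\tilde p_i+\tilde p_m\Big).$$

From $u_i+v_i=\sqrt2\,p_i$ and (2.2),

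$$\beta^\circ-b=A\sum_{i=0}^{m-1}(v_i+u_{i+1})-\sqrt{k_1}\,(g_1+g_2),$$

so $(I_k-\Sigma)(\beta^\circ-b)=0$. By (2.3) and (A.1),

$$\|\tilde\beta-\beta^\circ\|^2\le A^2\cdot2m\cdot80m/k=160m^3.$$

The $\tilde p_i$ are signed coordinate vectors at distinct indices outside $I_0$. Hence $\|\tilde\beta\|^2\le2km^2$ and $\sum_jw_j|\tilde\beta_j|\le\sqrt2\,mA$. Also $\|b\|^2\le km+k\le km^2$, so $\|\tilde\beta-b\|^2\le6km^2$. Using $m^3\le\varepsilon^2k$ and $\varepsilon\le10^{-5}$, we obtain

$$F(\tilde\beta)\le1+6\tau km^2+320m^3+2\sqrt{2km^3}\le(6+2\sqrt2+321\varepsilon)\varepsilon k\le9\varepsilon k.$$

Next, we bound $\Phi=F(\hat\beta)$ from below. Define

$$r=\frac kA\sum_{i=0}^{m-1}(u_{i+1}-v_i)=\frac kA\Big(g_0-\sqrt2\sum_{i<m}q_i+u_m\Big).$$

Then $r'b=k$, $\|r\|^2=2k$ and $Gr=(2-\tau)r$. The Cauchy–Schwarz inequality gives

$$|r'(\hat\beta-b)|\le(r'G^{-1}r)^{1/2}\Phi^{1/2}\le\sqrt{2k\Phi}. \tag{A.2}$$

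Decompose $r=\tilde r+\zeta+(k/A)u_m$, where

$$\tilde r=\frac kA\Big(g_0-\sqrt2\sum_{i<m}\tilde q_i\Big),\qquad \zeta=\frac{\sqrt2\,k}A\sum_{i<m}(\tilde q_i-q_i).$$

By Step 3 of the construction, $u_m'\hat\beta=0$.

On $I_0$, we have $|\tilde r_j|=(k/k_0)w_j\le3w_j$. Elsewhere $w_j=1$, and the $\tilde q_i$ have disjoint supports, so $|\tilde r_j|\le\sqrt{2k/(ms)}\le\sqrt{50}$. Consequently,

$$|\tilde r'\hat\beta|\le8\sum_jw_j|\hat\beta_j|\le4\Phi. \tag{A.3}$$

By (2.3) and (A.1), $\|\zeta\|^2\le104000m\le323^2m$. The vector $\zeta$ vanishes on $I_0$, and the part of $b$ outside $I_0$ has length at most $\sqrt k$. Moreover, $\tau\|\hat\beta-b\|^2\le\Phi$. Therefore, by (2.1),

$$|\zeta'\hat\beta|\le323\sqrt m\,\big(\sqrt k+\sqrt{\Phi/\tau}\big)\le323\big(\varepsilon k+\sqrt{\varepsilon k\Phi}\big). \tag{A.4}$$

Combining (A.2)–(A.4), we have

$$k=r'\hat\beta-r'(\hat\beta-b)\le4\Phi+323\varepsilon k+\big(323\sqrt\varepsilon+\sqrt2\big)\sqrt{k\Phi}.$$

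If $\Phi\le k/16$, the right-hand side is less than $0.87k$, which is a contradiction. ∎

### A.4. Proof of Theorem 2

In the variables $\xi_j=\lambda w_j\beta_j/M$, we have $F/M=Q(\xi)+2\|\xi\|_1$, where $Q=\mathrm{RSS}/M$ is convex and nonnegative. Step 1 minimizes $Q(\xi)+\sum_j\xi_j^2/\eta_j$, and the minimum value is $E$. At the minimizer, $r_j=\xi_j/\eta_j$ and $\nabla Q(\xi)=-2r$. Put

$$W=\sum_j\eta_j,\qquad \eta_0=\rho/(4k),\qquad \omega_j=2|r_j|/E.$$

An update multiplies $\eta_j$ by $\max\{1,\omega_j^2\}$.

First, we bound $W$. Let $\Delta W$ be its increase in one update, and let $E^+$ be the next value of $E$. Evaluating the next objective at the current $\xi$ gives

$$E-E^+\ge\sum_{\omega_j>1}\eta_jr_j^2(1-\omega_j^{-2})=\frac{E^2}4\,\Delta W.$$

Thus $\Delta W\le4(1/E^+-1/E)$, and also $\Delta W\le4/E$. Consider any finite initial sequence of updates. Apply the second bound to its last update and the first bound to all the others. Since an update is made only when $E>\rho/2$, we obtain

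$$\sum\Delta W\le16/\rho. \tag{A.5}$$

If the iteration stops, the inequality $2|\xi_j|\le\xi_j^2/\eta_j+\eta_j$ and $\rho\ge8$ give

$$F(\beta)/M\le E+W\le\rho/2+\rho/4+16/\rho\le\rho.$$

Next, we count the updates. Let $\xi^*$ minimize $F$, and put $\pi_0=Q(\xi^*)$ and $\pi_j=2|\xi_j^*|$. Then $\pi_0+\sum_{j\ge1}\pi_j\le1$. By convexity of $Q$,

$$\pi_0+\sum_{j\ge1}\pi_j|r_j|\ge Q(\xi^*)+2r'\xi^*\ge Q(\xi)+2r'\xi\ge E.$$

At an update $E/2\ge1$, and hence

$$\sum_{j\ge1}\pi_j(\omega_j-1)_+\ge\frac2E(E-\pi_0)-(1-\pi_0)\ge1. \tag{A.6}$$

Let $\Lambda=(8+64k/\rho^2)^{1/3}\ge2$. We distinguish two kinds of update.

If some $\omega_j>\Lambda$, then $\Delta W\ge\eta_0(\Lambda^2-1)\ge3\rho\Lambda^2/(16k)$. By (A.5), the number of such updates is at most $256k/(3\rho^2\Lambda^2)\le4\Lambda/3$.

For the other updates, consider $\Psi=\sum_{j\ge1}\pi_j\log(\eta_j/\eta_0)$. It starts at zero and never decreases. By (A.5), it never exceeds $\log(1+64k/\rho^2)\le3\log\Lambda$. Concavity gives $\log\omega\ge(\omega-1)(\log\Lambda)/\Lambda$ for $1\le\omega\le\Lambda$. By (A.6), an update with all $\omega_j\le\Lambda$ therefore increases $\Psi$ by at least $2(\log\Lambda)/\Lambda$. There are at most $3\Lambda/2$ such updates.

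The total number of fits is thus at most $1+3\Lambda\le7+12(k/\rho^2)^{1/3}$. ∎
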